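# A DIMENSION-FREE ENTROPIC CENTRAL LIMIT THEOREM AND THE KERNEL MUTUAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel mutual information (KMI) and kernel generalised variance (KGV) replace feature vectors by Gaussian vectors of the same covariance. We determine when this replacement is valid for averages of $m$ observations, with $m$ independent of the number $N$ of variables. For any random vector of finite variance, we bound the entropy of a normalised sum of independent copies, observed in Gaussian noise, above and below by log-determinants of conditional covariances. For total variance $O(N)$, this gives a necessary and sufficient condition for the central limit theorem to hold with relative entropy $o(N)$, uniformly in $N$: side information of $o(N)$ nats about one copy must change its regularised log-determinant by only $o(N)$. No spectral gap, mixing or higher moment is assumed. For bounded features, the same condition decides whether the regularised KGV and a suitably scaled KMI equal the Shannon information between noisy Parzen estimates, up to $o(N)$. We also find the limiting entropy rate of normalised sums of any stationary process with finite variance and finite entropy rate.

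## 1. INTRODUCTION

Kernel contrasts for independent component analysis (ICA) measure dependence with a Gaussian formula, although the data are not Gaussian. Bach and Jordan [2] relate the KGV to the mutual information by an expansion near independence. Gretton, Herbrich and Smola [1] do the same for the KMI at finite kernel size.

The Gaussian vectors in these derivations also have a meaning far from independence. A Parzen estimate is an average of feature vectors, so for fixed $N$ they describe its limiting fluctuations. For two variables, a related determinant governs the detection of dependence between unlinked samples [4, 5]. To use this interpretation with many variables, we need to know when a sum of $m$ high-dimensional vectors has nearly Gaussian entropy, for $m$ not growing with the dimension.

In fixed dimension, the entropic central limit theorem is due to Barron [7], building on Brown [6]. Quantitative entropy jumps were obtained under a Poincaré inequality in [8, 9], and for log-concave vectors with a spectral gap in [10]. For isotropic vectors in $\mathbb R^N$ with Poincaré constant $C_P$, Courtade, Fathi and Pananjady [11] bound the squared Wasserstein distance to the Gaussian by $N(C_P-1)/m$. This hypothesis excludes all discrete laws. For general vectors of norm $O(\sqrt N)$, Eldan, Mikulincer and Zhai [12] obtain $O(N^2\log m/m)$, which is $o(N)$ only when $m$ exceeds the dimension.

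We give a necessary and sufficient condition, with error bounds polynomial in $m$. The only obstruction is a *hidden factor*: a variable that carries little information about the vector, but explains variance in a positive fraction of its directions. The proof rests on a new Fisher information inequality, which holds for every Gaussian-smoothed law of finite variance.

Expanding scores in Hermite polynomials is Brown's idea [6]. His comparison of the density with a Gaussian is dimension dependent, and we avoid it by averaging out the signal. Reducing a covariance by conditioning on little information appears in [13, 14].

Section 2 states the problem, Section 3 proves the inequality, and Section 4 derives the limit theorem. Section 5 applies it to kernel contrasts, histograms and stationary processes.

## 2. PROBLEM STATEMENT

Let $x_1,\dots,x_N$ be random variables with features $\phi_i(x_i)\in\mathbb R^{d_i}$, where $|\phi_i|\le1$. For instance, $\phi_i$ may list the scaled values of a Parzen kernel on a grid. Our bounds for noisy estimates do not depend on the $d_i$. Let $X$ be the centred vector of all the features, with covariance $\Sigma$ and blocks $\Sigma_{ij}$.

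Given $m$ i.i.d. observations of $(x_1,\dots,x_N)$, the *noisy Parzen estimates* are

$$\hat p_i=\frac1m\sum_{t=1}^m\phi_i\big(x_i^{(t)}\big)+\frac{\xi_i}{\sqrt m},$$

where the $\xi_i\sim\mathcal N(0,\Xi_i)$ are independent of each other and of the data. Their Shannon information $\mathcal I_m$ is the relative entropy of their joint law with respect to the product of its marginals. With $\Xi=\operatorname{diag}(\Xi_i)$, its Gaussian counterpart is

$$\mathcal K=\tfrac12\sum_i\log\det(\Sigma_{ii}+\Xi_i)-\tfrac12\log\det(\Sigma+\Xi).\tag{2.1}$$

We identify scalars with multiples of the identity matrix. The choice $\Xi_i=\kappa$ gives the population regularised KGV. The choice $\Xi_i=\nu_i-\Sigma_{ii}$ gives the population KMI [1, 3] with scale constants $\nu_i$, which for $N=2$ is

$$-\tfrac12\log\det\big(1-\Sigma_{12}\Sigma_{21}/(\nu_1\nu_2)\big).$$

This choice requires $\nu_i>\|\Sigma_{ii}\|$, which the data-dependent constants of [1] need not satisfy.

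The remaining definitions apply to any centred $X\in\mathbb R^d$ with finite covariance $\Sigma$, and any normalising constant $N$. Write $Z$ for an independent standard Gaussian vector, $h$ for differential entropy, and

$$S_m=m^{-1/2}\sum_{t=1}^mX^{(t)},\qquad G(A)=\tfrac12\log\det(1+A).$$

The distance of the noisy sum from Gaussianity is

$$D_m(\Xi)=D\big(S_m+\Xi^{1/2}Z\,\big\|\,\mathcal N(0,\Sigma+\Xi)\big).$$

In particular, $D_m(1)=G(\Sigma)-I(S_m;S_m+Z)$.

For $U$ jointly distributed with $X$, let $\Sigma_{|U}=\mathbf E\operatorname{Cov}(X\mid U)$. Define

$$\Gamma(\iota)=\inf_{I(X;U)\le\iota}G(\Sigma_{|U}),\qquad \Delta(\delta)=\frac{G(\Sigma)-\Gamma(\delta N)}N.\tag{2.2}$$

A family of pairs $(X,N)$ has *no hidden factors* if $\Delta(\delta)\to0$ as $\delta\to0$, uniformly over the family. This condition concerns a single observation.

For $0\preceq A'\preceq A$, we have

$$\log\frac{\det(\Xi+A)}{\det(\Xi+A')}=\int_0^1\operatorname{tr}\big[(\Xi+A'+s(A-A'))^{-1}(A-A')\big]\,ds.$$

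This gives two comparisons. First, let $\Delta_\Xi$ be the function (2.2) for $\Xi^{-1/2}X$. If $a\preceq\Xi\preceq b$ and $0<a\le1\le b$, then

$$\Delta/b\le\Delta_\Xi\le\Delta/a.\tag{2.3}$$

Second, since $\operatorname{tr}(\Sigma-\Sigma_{|U})=\mathbf E|\mathbf E[X\mid U]|^2$,

$$\frac{V(\delta)}{2(1+\|\Sigma\|)}\le\Delta(\delta)\le\frac{V(\delta)}2,\qquad V(\delta):=\sup_{I(X;U)\le\delta N}\frac{\mathbf E|\mathbf E[X\mid U]|^2}{N}.\tag{2.4}$$

Thus, when $\|\Sigma\|$ is bounded, the condition says that $o(N)$ nats explain only $o(N)$ of the variance.

## 3. A FISHER INFORMATION JUMP WITHOUT A SPECTRAL GAP

Let $\rho_Y$ be the gradient of the log-density of $Y$, and let $J(Y)=\mathbf E\rho_Y(Y)\rho_Y(Y)^\top$. We use the classical projection identity [15]: if $Y$ has finite Fisher information and $Y'$ is independent of it, then

$$\rho_{Y+Y'}(Y+Y')=\mathbf E[\rho_Y(Y)\mid Y+Y'].\tag{3.1}$$

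For $v>0$, set

$$J_m(v)=J(S_m+\sqrt vZ),\qquad C_m(v)=J_m(v)^{-1}-v,\qquad C=C_1.$$

The Cramér–Rao inequality and (3.1) give $(\Sigma+v)^{-1}\preceq J_m(v)\preceq1/v$, so $0\preceq C_m(v)\preceq\Sigma$. Applying (3.1) to the Gaussian summand also gives

$$\mathbf E\operatorname{Cov}(X\mid X+\sqrt vZ)=v-v^2J_1(v)=vC(v)(v+C(v))^{-1}\preceq C(v).\tag{3.2}$$

The following theorem bounds the gain from adding two copies in terms of the gain from doubling the noise.

**Theorem 1 (Fisher information jump).** *For every centred $X$ of finite variance, in any dimension, and every $v>0$,*

$$(v+C_2(v))^{-1}\preceq\tfrac23\,(v+C(v))^{-1}+\tfrac13\,(v+C(2v))^{-1}.\tag{3.3}$$

The proof uses two lemmas. In the first, $\|\cdot\|$ is the $L^2$ norm.

**Lemma 1.** *Let $Y_t=X_t+Z_t$ for $t=1,2$, where the $X_t$ are copies of $X$, the $Z_t$ are $\mathcal N(0,v)$, and all four are independent. Suppose that $f(Y_1)$ is real and square integrable, with $\mathbf Ef(Y_1)=0$ and $\mathbf Ef(Y_1)Z_1=0$. Then*

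$$\mathbf E\operatorname{Var}\big(f(Y_1)\mid Y_1+Z_2\big)\le\tfrac32\,\mathbf E\operatorname{Var}\big(f(Y_1)+f(Y_2)\mid Y_1+Y_2\big).$$

*Proof.* Let $g(Y_1+Y_2)=\mathbf E[f(Y_1)+f(Y_2)\mid Y_1+Y_2]$ and $\bar g(y)=\mathbf Eg(y+X)$. Put

$$e=f(Y_1)+f(Y_2)-g(Y_1+Y_2),\qquad u=f(Y_1)-\bar g(Y_1+Z_2).$$

It suffices to show that $\|u\|^2\le\frac32\|e\|^2$.

Let $e_0,u_0$ be the conditional expectations of $e,u$ given $(Z_1,Z_2)$. With $\bar f(z)=\mathbf Ef(X+z)$, they have the form

$$e_0=\bar f(Z_1)+\bar f(Z_2)-g_0,\qquad u_0=\bar f(Z_1)-g_0,$$

for the same function $g_0$ of $Z_1+Z_2$. Averaging over $X_2$ gives $u-u_0=\mathbf E[e-e_0\mid X_1,Z_1,Z_2]$. Hence $\|u-u_0\|\le\|e-e_0\|$.

By hypothesis, $\bar f$ has no Hermite components of degree 0 or 1. Conditioning on $Z_1+Z_2$ preserves the orthogonality of different degrees, and multiplies the squared norm in degree $k$ by $2^{-k}$. Therefore

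$$\pi:=\mathbf E[\bar f(Z_1)\mid Z_1+Z_2]=\mathbf E[\bar f(Z_2)\mid Z_1+Z_2]$$

satisfies $\|\pi\|^2\le\frac14\|\bar f\|^2$. It follows that

$$\begin{aligned}\tfrac32\|e_0\|^2-\|u_0\|^2&=2\|\bar f\|^2-4\langle\pi,g_0\rangle+\tfrac12\|g_0\|^2\\&=2\|\bar f\|^2-8\|\pi\|^2+\tfrac12\|g_0-4\pi\|^2\ \ge\ 0.\end{aligned}$$

Thus $\|u\|^2=\|u-u_0\|^2+\|u_0\|^2\le\|e-e_0\|^2+\frac32\|e_0\|^2\le\frac32\|e\|^2$. ∎

**Lemma 2.** *Let $Y=X+\sqrt vZ$ and $Y'=Y+Z'$, with $Z'\sim\mathcal N(0,w)$ independent. For every square matrix $A$,*

$$\mathbf E\operatorname{Cov}\big(\rho_Y(Y)+AY\mid Y'\big)\succeq(v+C(v))^{-1}-(v+C(v+w))^{-1}\succeq0.$$

*In particular, $C(v)$ is nondecreasing in $v$.*

*Proof.* Write $J=J(Y)$ and $J'=J(Y')$. By (3.1), the residuals of $\rho_Y(Y)$ and $Y$ after conditioning on $Y'$ are

$$\alpha=\rho_Y(Y)-\rho_{Y'}(Y'),\qquad\beta=-Z'-w\rho_{Y'}(Y').$$

Their second moments are

$$\mathbf E\alpha\alpha^\top=J-J',\qquad\mathbf E\alpha\beta^\top=-wJ',\qquad\mathbf E\beta\beta^\top=w(1-wJ').$$

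Let $P=J'(1-wJ')^{-1}=(v+C(v+w))^{-1}$. Then $\alpha+P\beta$ is uncorrelated with $\beta$, and its covariance is $J-J'-wPJ'=J-P$. Hence $\operatorname{Cov}(\alpha+A\beta)\succeq J-P\succeq0$. ∎

*Proof of Theorem 1.* Use the notation of Lemma 1, with $J=J_1(v)$. Fix $\theta\in\mathbb R^d$ and set

$$f(y)=\theta^\top(\rho_{Y_1}(y)+Jy).$$

Then $\mathbf Ef(Y_1)=0$. Since $\mathbf E[Z_1\mid Y_1]=-v\rho_{Y_1}(Y_1)$, we also have

$$\mathbf Ef(Y_1)Z_1^\top=\theta^\top(-vJ+vJ)=0.$$

The linear part of $f(Y_1)+f(Y_2)$ is a function of $Y_1+Y_2$. Therefore (3.1) gives

$$\mathbf E\operatorname{Var}\big(f(Y_1)+f(Y_2)\mid Y_1+Y_2\big)=\theta^\top\big(2J-4J(Y_1+Y_2)\big)\theta=2\theta^\top(J-J_2(v))\theta.$$

Lemma 1, followed by Lemma 2 with $w=v$, now yields

$$3(J-J_2(v))\succeq J-(v+C(2v))^{-1}.$$

This is (3.3). ∎

## 4. BOUNDS ON MUTUAL INFORMATION

We need two known facts. The first is de Bruijn's identity [7, 15], in the form

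$$I(S_m;S_m+\sqrt wZ)=\tfrac12\int_w^\infty\operatorname{tr}\big(v^{-1}-J_m(v)\big)\,dv.\tag{4.1}$$

The second is that $\operatorname{tr}J_m(v)$ is nonincreasing in $m$ [16, 17]. The proof in [17] works in any dimension, as follows. Let $T$ be the sum of $m$ copies $Y_t$ of $X+\sqrt vZ$, and let $\psi$ be the score of a sum of $m-1$ copies. By (3.1), the score of $T$ is a conditional expectation of $m^{-1}\sum_t\psi(T-Y_t)$. Each Hoeffding component occurs in at most $m-1$ of these terms, so Cauchy–Schwarz gives $m\operatorname{tr}J(T)\le(m-1)\operatorname{tr}J(T-Y_m)$.

Lower semicontinuity of relative entropy gives $h(S_m+\sqrt vZ)\downarrow h(S_m)$ as $v\downarrow0$. Consequently, whenever $h(X)>-\infty$,

$$0\le h(S_m+\sqrt vZ)-h(S_m)\le h(X+\sqrt vZ)-h(X).\tag{4.2}$$

The right-hand side is at most $\frac v2\operatorname{tr}J(X)$ when $J(X)$ is finite.

**Theorem 2 (Entropy of sums).** *For every centred $X$ with finite covariance $\Sigma$, every $m\ge1$, and all $\iota,\iota'>0$,*

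$$\Gamma(\iota)-\frac{(\operatorname{tr}\Sigma)^2}{3\,\iota\,m^{1/4}}\ \le\ I(S_m;S_m+Z)\ \le\ \Gamma(\iota')+m\iota'.\tag{4.3}$$

*In particular, if $\operatorname{tr}\Sigma\le\tau N$, then*

$$\Delta(m^{-2})-\frac1m\ \le\ \frac{D_m(1)}N\ \le\ \Delta(m^{-1/8})+\frac{\tau^2}{3m^{1/8}}.\tag{4.4}$$

*For a family with a common $\tau$, we therefore have $D_m(1)/N\to0$ uniformly if and only if the family has no hidden factors.*

*Proof.* For the upper bound, attach to each $X^{(t)}$ its own copy $U^{(t)}$ of $U$, and let $\mathbf U$ collect these copies. Then

$$I(S_m;S_m+Z)\le I(S_m;\mathbf U)+I(S_m;S_m+Z\mid\mathbf U)\le mI(X;U)+G(\Sigma_{|U}).$$

The last step uses the Gaussian maximum entropy bound, concavity of $G$, and $\mathbf E\operatorname{Cov}(S_m\mid\mathbf U)=\Sigma_{|U}$.

For the lower bound we iterate Theorem 1. Let $0<u\le v$. The function $x\mapsto x/(1-(v-u)x)$ is operator monotone and operator convex on $[0,1/v]$. It sends $(v+A)^{-1}$ to $(u+A)^{-1}$ for $A\succeq0$. Applying it to (3.3), with $S_{2^k}$ in place of $X$, gives

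$$(u+C_{2^{k+1}}(v))^{-1}\preceq\tfrac23(u+C_{2^k}(v))^{-1}+\tfrac13(u+C_{2^k}(2v))^{-1}.$$

For fixed $u$, this is a linear recursion valid for all $v\ge u$. By induction,

$$(u+C_{2^k}(v))^{-1}\preceq\mathbf E\,(u+C(2^Bv))^{-1},\qquad B\sim\operatorname{Binomial}(k,\tfrac13).$$

Take $u=v\ge1$. Since $C$ is nondecreasing, $J_{2^k}(v)\preceq\mathbf E(v+C(2^B))^{-1}$. With $k=\lfloor\log_2m\rfloor$, identity (4.1) and monotonicity in $m$ give

$$I(S_m;S_m+Z)\ge\mathbf E\,G\big(C(2^B)\big).\tag{4.5}$$

We may assume $\Sigma\ne0$. Let $w=\operatorname{tr}\Sigma/(2\iota)$ and $U=X+\sqrt wZ$. Then $I(X;U)\le\iota$, so (3.2) gives $G(C(w))\ge\Gamma(\iota)$. Hence the right-hand side of (4.5) is at least $\mathbf P(2^B\ge w)\,\Gamma(\iota)$. As $(5/6)^4<1/2$, Markov's inequality gives

$$\mathbf P(2^B<w)\le w\,\mathbf E2^{-B}=w(5/6)^k\le\tfrac65\,w\,m^{-1/4}.$$

Together with $\Gamma(\iota)\le\frac12\operatorname{tr}\Sigma$, this proves (4.3). The choices $\iota=Nm^{-1/8}$ and $\iota'=Nm^{-2}$ give (4.4). The final assertion follows because $\Delta$ is nondecreasing. ∎

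By (2.3), the same criterion applies to $D_m(v)$ for each fixed $v>0$. We can also remove the noise.

**Corollary 1 (Dimension-free central limit theorem).** *Consider a family of centred vectors $X\in\mathbb R^N$ with identity covariance, where $N$ may vary. The following are equivalent, all limits being uniform over the family:*

1. *$V(\delta)\to0$ as $\delta\to0$;*
2. *$W_2(S_m,Z)^2/N\to0$ as $m\to\infty$, where $W_2$ is the quadratic Wasserstein distance.*

*If $\operatorname{tr}J(X)\le KN$ throughout the family, they are also equivalent to $D(S_m\|Z)/N\to0$.*

*Proof.* By (2.4), the first condition is the absence of hidden factors. It therefore gives $D_m(v)/N\to0$ for each $v$. Talagrand's inequality [18] states that $W_2^2\le2\sigma^2D$ relative to $\mathcal N(0,\sigma^2)$. Thus

$$W_2(S_m,Z)\le2\sqrt{vN}+\sqrt{2(1+v)D_m(v)}.$$

Under the Fisher information bound, (4.2) also gives $D(S_m\|Z)\le D_m(v)+vKN/2$. In both bounds, divide by the appropriate power of $N$, let $m\to\infty$, and then let $v\to0$.

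Conversely, $D_m(1)\le\frac12W_2(S_m,Z)^2$ by convexity of relative entropy, and $D_m(1)\le D(S_m\|Z)$ by data processing. Now apply Theorem 2. ∎

## 5. APPLICATIONS

### 5.1. Kernel contrasts

**Theorem 3 (Kernel contrasts and Shannon information).** *Suppose that $|\phi_i|\le1$ and $a\preceq\Xi\preceq b$, where $0<a\le1\le b$. With $\eta_m=3a^{-2}m^{-1/8}$,*

$$\frac{\Delta(m^{-2})}b-\eta_m\ \le\ \frac{\mathcal I_m-\mathcal K}N\ \le\ \frac{\Delta(m^{-1/8})}a+\eta_m.\tag{5.1}$$

*Thus, for fixed $a,b$, we have $(\mathcal I_m-\mathcal K)/N\to0$ uniformly over a family of laws if and only if the feature vectors have no hidden factors.*

*Proof.* Let $D_{m,i}$ be the quantity $D_m(\Xi_i)$ for the $i$th block of $X$. Writing both informations in terms of entropies gives

$$\mathcal I_m-\mathcal K=D_m(\Xi)-\sum_iD_{m,i}.$$

The first term is bounded on both sides by (4.4), applied to $\Xi^{-1/2}X$ with $\tau=1/a$, and by (2.3).

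For a single block $X_i$, Pinsker's inequality and $|\phi_i|\le1$ give $\mathbf E|\mathbf E[X_i\mid U]|^2\le2I(X_i;U)$. With normalising constant 1, this block therefore has $\Delta(\delta)\le\delta$. The same two bounds give

$$0\le D_{m,i}\le\tfrac43a^{-2}m^{-1/8}.\tag{5.2}$$

Combining the estimates proves (5.1). ∎

Hidden factors do occur. Let $(x_1,\dots,x_N)$ be uniform on the rows of a Hadamard matrix and their negatives, with $\phi_i(x_i)=x_i$ and $\Xi=1$. Then $\mathcal K=0$. The whole vector carries only $\log2N$ nats, so (5.1) gives $\mathcal I_m/N\ge\frac12\log2-\eta_m$ whenever $N\ge m^2\log2N$.

They do not occur in the ICA model under the following assumptions, which allow discrete sources and outputs far from independence.

**Corollary 2 (Linear mixtures).** *Let $x=Ms$, where $\|M\|\le L$ and the $N$ components of $s$ are independent with $\mathbf Es_j^4\le\mu$. In the setting of Theorem 3, suppose that each $\phi_i$ is $\ell$-Lipschitz. Then*

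$$|\mathcal I_m-\mathcal K|\le N\big(2a^{-1}\ell^2L^2\sqrt\mu\;m^{-1/32}+\eta_m\big).$$

*Proof.* Write $X=\Phi(s)$, where $\Phi$ is $\ell L$-Lipschitz. Given $U$ with $I(X;U)\le\delta N$, realise it conditionally independently of $s$ given $X$. Then $I(s;U)\le\delta N$.

Marton's inequality [19] couples any law $Q$ to a product law $P$ so that the expected number of differing coordinates is at most $\sqrt{ND(Q\|P)/2}$. Apply it conditionally on $U$. We obtain a copy $s'$ of $s$, independent of $U$, that differs from $s$ in at most $N\sqrt\delta$ coordinates on average. Cauchy–Schwarz gives

$$\mathbf E|s-s'|^2\le(16\mu N)^{1/2}(N\sqrt\delta)^{1/2}.$$

Since $\mathbf E[X\mid U]=\mathbf E[\Phi(s)-\Phi(s')\mid U]$, inequality (2.4) gives $\Delta(\delta)\le2\ell^2L^2\sqrt\mu\,\delta^{1/4}$. Substitute this in (5.1). ∎

### 5.2. Histograms without noise

Now let each $x_i$ take values in $\{1,\dots,q\}$, and let $\phi_i$ list the indicators of the first $q-1$ values. Write $\mathcal I_m^0$ for the Shannon information between the $N$ exact histograms. Write $\mathcal K^0$ for (2.1) with $\Xi=0$; this is the Gaussian information of discretised variables used in [1, 2].

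**Theorem 4 (Unregularised KGV).** *Fix $q\ge2$ and $\beta>0$. Consider a family of laws in which every value of each $x_i$ has conditional probability at least $\beta$, given the other variables. Then $(\mathcal I_m^0-\mathcal K^0)/N\to0$ uniformly if and only if the family has no hidden factors.*

*Proof.* Let $T=(T_1,\dots,T_N)$ be the vector of counts, and set $E_m=\frac12\log\det(2\pi em\Sigma)-H(T)$. We claim that, for $0<\kappa\le1$,

$$|E_m-D_m(\kappa)|\le N\big(2q\kappa/\beta+o(1)\big),\tag{5.3}$$

where $o(1)\to0$ as $m\to\infty$ at a rate depending only on $q,\beta,\kappa$.

We first compare determinants. Let $p_{ic}$ be the conditional probability of $x_i=c$ given the other variables. For $c<q$, put

$$\psi_{ic}=\mathbf 1\{x_i=c\}/p_{ic}-\mathbf 1\{x_i=q\}/p_{iq}.$$

Then $\mathbf E\psi X^\top$ is the identity, so $\Sigma$ is invertible and $\Sigma^{-1}\preceq\mathbf E\psi\psi^\top$. Hence $\operatorname{tr}\Sigma^{-1}\le2qN/\beta$, and

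$$0\le\tfrac12\log\det(\Sigma+\kappa)-\tfrac12\log\det\Sigma\le Nq\kappa/\beta.$$

We next compare entropies. Let $R$ be independent and uniform on the unit cube, and put $O=T+R+\sqrt{\kappa m}\,Z$. Then

$$0\le h(O)-h(T+\sqrt{\kappa m}\,Z)=I(R;O)\le Nq/(24\kappa m).$$

Let $\mathcal F_i$ contain all the observations of the variables other than $x_i$. Since $h(T+R)=H(T)$ and the noise blocks are independent, the chain rule gives

$$0\le h(O)-H(T)=I(Z;O)\le\sum_iI(Z_i;O_i\mid\mathcal F_i).$$

Given $\mathcal F_i$, the observations of $x_i$ are independent. Each can be generated by drawing uniformly with probability $q\beta$, and from a residual law otherwise. Reveal which draws are uniform, and reveal the values of the rest. This can only increase the information about $Z_i$.

The number $k$ of uniform draws is $\operatorname{Binomial}(m,q\beta)$. Let $\Lambda$ be the feature covariance of one uniform draw, so that $\operatorname{tr}\Lambda^{-1}=2q(q-1)$. By Stirling's formula, the counts of $k$ such draws have entropy $\frac12\log\det(2\pi ek\Lambda)+o(1)$. When $k\ge q\beta m/2$, the Gaussian entropy bound therefore bounds the information by

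$$\tfrac12\log\det\Big(1+\frac{\kappa m+1/12}k\Lambda^{-1}\Big)+o(1)\le2q\kappa/\beta+o(1).$$

Smaller values of $k$ have exponentially small total probability, and information $O(\log m)$. The determinant and entropy corrections enter $D_m(\kappa)-E_m$ with opposite signs, which proves (5.3).

Finally, $\mathcal I_m^0-\mathcal K^0$ equals $E_m$ minus the sum of its single-variable versions. Applying (5.3) to each, and using (5.2), gives

$$|\mathcal I_m^0-\mathcal K^0-D_m(\kappa)|\le N\big(4q\kappa/\beta+o(1)\big).$$

If there are no hidden factors, let $m\to\infty$ and then $\kappa\to0$. For the converse, use $D_m(1)\le D_m(\kappa)$, take the same limits, and apply Theorem 2. ∎

### 5.3. Stationary processes

For a stationary real process $X=(X_n)_{n\in\mathbb Z}$, the effect of hidden factors can be computed exactly. Its *Pinsker algebra* $\Pi$ is the largest shift-invariant σ-algebra of zero entropy. We use two standard facts [20]. A finite-valued $\Pi$-measurable variable generates a process of zero entropy rate. Also, the remote past of any finite-valued factor process is contained in $\Pi$.

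Write $\bar h(X)=\lim h(X_1,\dots,X_N)/N$, and let $Z$ now be white Gaussian noise. By a *spectral density* we mean the density, with respect to $d\theta/2\pi$, of the absolutely continuous part of the spectral measure.

**Theorem 5 (Entropy rate of sums).** *Let $X$ be stationary and centred, with finite variance. Let $f$ be the spectral density of $X_n-\mathbf E[X_n\mid\Pi]$. For every $v>0$,*

$$\lim_{m\to\infty}\bar h(S_m+\sqrt vZ)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\big(2\pi e\,(v+f(\theta))\big)\,d\theta.\tag{5.4}$$

*If $\bar h(X)>-\infty$, this also holds for $v=0$.*

*Proof.* By scaling, first take $v=1$. We apply Theorem 2 to $X_1^N=(X_1,\dots,X_N)$. Szegő's theorem [21] gives

$$G(\Sigma_{|\Pi})/N\to\gamma:=\frac1{4\pi}\int_{-\pi}^\pi\log(1+f)\,d\theta.$$

We must show that the information rate between $S_m$ and $S_m+Z$ tends to $\gamma$.

For the upper bound, approximate $\mathbf E[X_0\mid\Pi]$ within $\varepsilon\le1$ in $L^2$ by a finite-valued $\Pi$-measurable $U_0$. Let $U=(U_1,\dots,U_N)$ collect its shifts. Then $H(U)=o(N)$ and $\Sigma_{|U}\preceq\operatorname{Cov}(X_1^N-U)$. The latter matrix is within $O(\varepsilon N)$ of $\Sigma_{|\Pi}$ in trace norm, and $G$ is $\frac12$-Lipschitz in that norm. Thus (4.3) bounds the information rate by $\gamma$ for every $m$.

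For the lower bound, choose a finite-valued quantisation $Y_n=y(X_n)$ with $\mathbf E(X_0-Y_0)^2\le\varepsilon^2$ and $|Y_n|\le K$. Let $\mathcal T\subseteq\Pi$ be its remote past. Given $\eta>0$, reverse martingale convergence provides $L$ such that

$$H(Y_0\mid Y_{-L},Y_{-L-1},\dots)\ge H(Y_0\mid\mathcal T)-\eta.$$

Suppose that $I(X_1^N;U)\le\delta N$. Realise $U$ conditionally independently of the whole process given $X_1^N$. For each residue class $A\subseteq\{1,\dots,N\}$ modulo $L$, the chain rule gives

$$\delta N\ge I(Y_A;U\mid\mathcal T)\ge\sum_{n\in A}\big(I(Y_n;U\mid\mathcal T)-\eta\big).$$

Summing over the classes and applying Pinsker's inequality gives

$$\mathbf E\big|\mathbf E[X_1^N\mid U,\mathcal T]-\mathbf E[X_1^N\mid\mathcal T]\big|^2\le N\big(\varepsilon+K\sqrt{2(L\delta+\eta)}\big)^2.$$

Choose $\eta$, and then $\delta$, so that this is at most $4\varepsilon^2N$. Then

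$$G(\Sigma_{|U})\ge G(\Sigma_{|U,\mathcal T})\ge G(\Sigma_{|\mathcal T})-2\varepsilon^2N\ge G(\Sigma_{|\Pi})-2\varepsilon^2N.$$

This bounds $\Gamma(\delta N)$ from below. In (4.3), divide by $N$ and let $N\to\infty$, then $m\to\infty$, and finally $\varepsilon\to0$.

It remains to treat $v=0$. By subadditivity, an entropy rate is an infimum over block lengths, so $\bar h(X+\sqrt vZ)\downarrow\bar h(X)$ as $v\downarrow0$. By (4.2), $\bar h(S_m+\sqrt vZ)\to\bar h(S_m)$ uniformly in $m$. Monotone convergence in (5.4) completes the proof. ∎

The processes $\mathbf E[X_n\mid\Pi]$ and $X_n-\mathbf E[X_n\mid\Pi]$ are uncorrelated, so their spectral measures add. Hence the limit in (5.4) equals the entropy rate of the Gaussian process with matching covariance exactly when $\mathbf E[X_n\mid\Pi]$ has purely singular spectrum. This includes every process with trivial Pinsker algebra.

## 6. CONCLUSIONS

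We have characterised when normalised sums become Gaussian, with vanishing error per coordinate, after a number of terms independent of the dimension. For bounded features, the same criterion determines when the kernel log-determinants (2.1) compute the Shannon information between marginal density estimates, up to $o(N)$. This holds at finite kernel size and far from independence. It concerns the information between the estimates, which generally differs from that between the original variables.

We do not claim that the exponents are optimal, and better rates are known under a Poincaré inequality [11]. At fixed accuracy, (4.3) shows that a hidden factor of $\delta N$ nats delays convergence until $m$ is of order $\delta^{-1}$, while its absence ensures convergence by $m$ of order $\delta^{-4}$. Closing this gap remains open.
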